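\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\title{\LARGE \bf A short proof of ultimate boundedness for safe reinforcement learning control without a backup controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{examp}{Example}
\newtheorem{construction}{Construction}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Wa}{\hat{W}_a}
\newcommand{\Wc}{\hat{W}_c}
\newcommand{\Wat}{\tilde{W}_a}
\newcommand{\Wct}{\tilde{W}_c}
\newcommand{\dhjb}{\delta_{hjb}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Int}{Int}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bandyopadhyay and Bhasin on safe Actor-Critic-Identifier control: under persistent excitation, the state and the actor and critic weight errors are uniformly ultimately bounded. The setting is the one used in their proof, namely a compact safe set, a control matrix of full row rank, a barrier function dominated by its gradient, projected actor and identifier weights, and a least-squares critic with forgetting (whose misprinted sign we correct). We bound the signals one after another, using only first-order linear differential equations and inequalities. The argument needs neither a composite Lyapunov function nor a converse Lyapunov theorem, and it shows that both gain conditions of the original theorem can be deleted.
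\end{abstract}

\section{Introduction}

A reinforcement learning (RL) controller acts on the plant while its estimates are still poor. When the plant is safety-critical, two guarantees are therefore needed during learning. The set of permitted states must be forward invariant \cite{blanchini}, and the learned parameters must stay bounded.

For continuous-time systems, online RL is usually built on approximate dynamic programming \cite{vamvoudakis}, and the Actor-Critic-Identifier (ACI) architecture \cite{bhasin} allows the drift to be unknown. Barrier Lyapunov functions (BLFs) \cite{tee} bring state constraints into this framework. They may be used to transform or augment the state \cite{mahmud,satharasi}, sometimes together with a backup controller for the initial phase \cite{mahmud}.

Alternatively, the gradient of a barrier can be added to the learned policy, as was done by Cohen and Belta \cite{cohen} and by Bandyopadhyay and Bhasin \cite{source} (see also the sequel \cite{sequel}). The ACI controller of \cite{source} needs no backup controller. Theorem 1 of that paper asserts safety. Its main stability result, Theorem 3, asserts that the state and the actor and critic errors are uniformly ultimately bounded (UUB), given a persistently exciting (PE) regressor and two inequalities on the gains.

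The proof in \cite{source} follows \cite{bhasin}. It expands the Bellman error around the optimal policy, invokes exponential stability of the unperturbed critic, and takes a converse Lyapunov function for it. This function is added to the optimal value function, the barrier and the squared actor error, and the gain conditions absorb the cross terms in the derivative of the sum. A variant for a related algorithm \cite{kamalapurkar} replaces the converse Lyapunov function by an explicit quadratic form, but it still has a composite function, cross terms and gain conditions.

In this paper, we observe that the signals can be bounded in sequence, so that no cross terms arise. Projection bounds the actor, whatever the critic does. The barrier then confines the state, whatever the actor does. Finally, the critic error multiplied by the inverse covariance is the output of a stable first-order filter whose input has already been bounded.

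\subsubsection*{Contributions}
First, we give a self-contained proof of \cite[Thm.~3]{source}, read as in its original proof (Remark~\ref{rem:reading}), including safety and the existence of solutions for all time. Second, we remove both gain conditions and the assumption on the value function approximation error. Third, under the same hypotheses, we obtain explicit asymptotic error bounds and show by an example that their constants are sharp.

The individual tools are known. The quadratic estimate for the derivative of the barrier is that of \cite{source,cohen}, and the separation of safety from learning is a theme of \cite{cohen}. The filter identity for least squares is classical in the disturbance-free case; see \cite[Sec.~8.7]{slotine} and the proof of \cite[Prop.~1]{ortega}. Bounding the covariance by excitation is also classical; see \cite{johnstone} for discrete time. What we add is the observation that these tools, used in the right order, replace the entire coupled analysis. Each of them is derived below.

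\subsubsection*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\succeq$ for the semidefinite order, and $\lambda_{\min}$ for the least eigenvalue. The symbol $\nabla$ denotes the gradient of a scalar function and the Jacobian of a vector function. If a vector or matrix signal satisfies $\dot y=-\kappa y+v$ with $\kappa>0$ and $\norm{v}\le M$ on $[t_0,t]$, then variation of constants gives
\begin{equation}\label{eq:filter}
\norm{y(t)}\le e^{-\kappa(t-t_0)}\norm{y(t_0)}+M/\kappa .
\end{equation}

\section{Preliminaries}

The plant and its running cost are
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+u^TRu,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $R=R^T\succ0$. The safe set $\C\subset\R^n$ is compact and has the origin in its interior $\Int\C$.

\begin{assm}\label{as:cont}
The functions $f$, $g$ and $Q$ are continuous on $\C$.
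\end{assm}

\begin{assm}\label{as:rank}
At each point of $\C$, $g$ has full row rank.
\end{assm}

By compactness, there is then $\mu>0$ such that $R_g\triangleq gR^{-1}g^T\succeq\mu I$ on $\C$.

\subsection{Approximate Dynamic Programming}

The optimal value function $V^*$ is approximated by $W^T\phi(x)$, where $\phi:\R^n\to\R^p$ is continuously differentiable and $W\in\R^p$ is the ideal weight. In our proofs $W$ may be any fixed vector. The actor and the critic hold estimates $\Wa$ and $\Wc$, with errors $\Wat\triangleq W-\Wa$ and $\Wct\triangleq W-\Wc$. Given the applied control $\hat u$ and an estimate $\hat f$ of the drift, the regressor and the Bellman error are
\begin{equation}
\omega\triangleq\nabla\phi\,(\hat f+g\hat u),\qquad
\dhjb\triangleq r(x,\hat u)+\omega^T\Wc .
\end{equation}
The Bellman error at the ideal critic weight is
\begin{equation}\label{eq:dstar}
\delta^*\triangleq r(x,\hat u)+\omega^TW=\dhjb+\omega^T\Wct .
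\end{equation}
The middle expression shows that $\delta^*$ does not involve $\Wc$.

\subsection{BLF-based Control Law}

\begin{construction}\label{con:blf}
As in \cite{source}, the barrier $B_f:\Int\C\to\R_{\ge0}$ is continuously differentiable and positive definite, tends to $\infty$ at $\partial\C$, and satisfies $B_f\le\gamma\norm{\nabla B_f}$ for some $\gamma>0$.
\end{construction}

Each sublevel set $S_c\triangleq\{x\in\Int\C:B_f(x)\le c\}$ is therefore compact. For a constant $\lambda>0$, the control law is
\begin{equation}\label{eq:control}
\hat u=-\tfrac12R^{-1}g^T\big(\nabla\phi^T\Wa+\lambda\nabla B_f\big).
\end{equation}
Let $\overline W_a$ be a bound on $\norm{\Wa}$, to be enforced by projection. Fix $a>0$ such that $\norm{f-\frac12R_g\nabla\phi^Tw}\le a$ whenever $x\in\C$ and $\norm{w}\le\overline W_a$, and set
\begin{equation}
b\triangleq\frac{2\gamma a}{\lambda\mu}.
\end{equation}

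\begin{thm}\label{thm:safe}
Let Assumptions \ref{as:cont}--\ref{as:rank} and Construction \ref{con:blf} hold. Let $\Wa$ be continuous on $[0,t^*)$ with $\norm{\Wa}\le\overline W_a$. Then every maximal solution of \eqref{eq:plant}, \eqref{eq:control} with $x(0)\in\Int\C$ exists in $\Int\C$ on $[0,t^*)$ and satisfies
\begin{equation}\label{eq:barrier}
B_f(x(t))\le b+\big(B_f(x(0))-b\big)e^{-at/\gamma}.
\end{equation}
\end{thm}

\begin{proof}
Put $s=\norm{\nabla B_f}$, so that $s\ge B_f/\gamma$. Then
\begin{align*}
\dot B_f&=\nabla B_f^T\big(f-\tfrac12R_g\nabla\phi^T\Wa\big)
-\tfrac\lambda2\nabla B_f^TR_g\nabla B_f\\
&\le as-\tfrac{\lambda\mu}{2}s^2
=a\big(\tfrac b\gamma-s\big)-\tfrac{\lambda\mu}{2}\big(s-\tfrac b\gamma\big)^2\\
&\le\tfrac a\gamma(b-B_f).
\end{align*}
Integration gives \eqref{eq:barrier}. Hence $x$ stays in a compact sublevel set, and the solution cannot end before $t^*$.
\end{proof}

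\begin{rem}
Theorem \ref{thm:safe} contains \cite[Thm.~1]{source}, where $B_f(x(0))$ is likewise required to be finite. For safety alone, $\gamma$ is unnecessary: $\dot B_f\le as-\frac{\lambda\mu}{2}s^2\le a^2/(2\lambda\mu)$ already prevents $B_f$ from blowing up in finite time.
\end{rem}

\subsection{Actor-Critic Design}

Let $\eta_c,\nu,\beta,\eta_{a1},\eta_{a2}$ be positive gains, and put
\[
\rho\triangleq1+\nu\omega^T\Gamma\omega,\qquad \psi\triangleq\omega/\sqrt\rho .
\]
The critic and its covariance matrix $\Gamma=\Gamma^T\succ0$ obey
\begin{equation}\label{eq:critic}
\dot{\hat W}_c=-\eta_c\Gamma\frac{\omega}{\rho}\dhjb,\qquad
\dot\Gamma=\beta\Gamma-\eta_c\Gamma\psi\psi^T\Gamma .
\end{equation}
With $R_s\triangleq\nabla\phi R_g\nabla\phi^T$, the actor obeys
\begin{equation}\label{eq:actor}
\begin{aligned}
\dot{\hat W}_a&=\proj\big[-\eta_{a2}(\Wa-\Wc)-d\,\big],\\
d&\triangleq\frac{\eta_{a1}R_s(\Wa-\Wc)\dhjb}{\sqrt{1+\omega^T\omega}}
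+\frac\lambda2\nabla\phi R_g\nabla B_f .
\end{aligned}
\end{equation}

Here $\proj$ is the continuous projection operator of \cite{lavretsky}. It is built from a convex, continuously differentiable function $h$ with $\{h\le1\}$ compact and $\{h\le0\}$ nonempty. With $h$ evaluated at the weight being updated,
\begin{equation}\label{eq:proj}
\proj[v]=v-h\,\frac{\nabla h^Tv}{\norm{\nabla h}^2}\nabla h
\end{equation}
if $h>0$ and $\nabla h^Tv>0$, and $\proj[v]=v$ otherwise. In either case $\dot h=\nabla h^T\proj[v]\le0$ wherever $h\ge1$. Thus a weight that starts in its \emph{projection set} $\{h\le1\}$ stays there, regardless of $v$.

\subsection{Identifier Design}

The drift estimate is $\hat f=\hat W_f^T\hat\sigma$, where $\hat\sigma=\sigma(\hat V_f^Tx)$ and $\sigma:\R^l\to\R^l$ is continuously differentiable. With $\tilde x\triangleq x-\hat x$, a gain $k>0$ and constant gain matrices $\Gamma_{wf},\Gamma_{vf}$, the identifier is
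\begin{equation}\label{eq:ident}
\begin{aligned}
\dot{\hat x}&=\hat f+g\hat u+k\tilde x,\\
\dot{\hat W}_f&=\proj[\Gamma_{wf}\hat\sigma\tilde x^T],\\
\dot{\hat V}_f&=\proj[\Gamma_{vf}x\tilde x^T\hat W_f^T\nabla\sigma(\hat V_f^Tx)],
\end{aligned}
\end{equation}
where $\proj$ acts column by column.

Collect the projected weights in $\theta\triangleq(\Wa,\hat W_f,\hat V_f)$, and let $\Theta$ be the product of their projection sets. An initial condition is \emph{admissible} if $x(0)\in\Int\C$, $\theta(0)\in\Theta$ and $\Gamma(0)\succ0$. The values $\Wc(0)$ and $\hat x(0)$ are unrestricted.

\begin{thm}\label{thm:ident}
Under Assumption \ref{as:cont}, a closed-loop solution with admissible initial condition satisfies, as long as it exists, $\theta(t)\in\Theta$ and
\[
\norm{\tilde x(t)}\le e^{-kt}\norm{\tilde x(0)}
+\frac1k\max_{\C\times\Theta}\norm{f-\hat f}.
\]
\end{thm}

\begin{proof}
The projection sets are invariant, and \eqref{eq:filter} applies to $\dot{\tilde x}=-k\tilde x+f-\hat f$.
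\end{proof}

\subsection{Stability analysis}

The closed-loop vector field is continuous on the open set $\mathcal D$ on which $x\in\Int\C$ and $\Gamma\succ0$. Solutions therefore exist locally, and a maximal solution with a finite lifetime must leave every compact subset of $\mathcal D$. The system is autonomous, so we take the initial time to be $0$.

The regressor $\psi$ is PE with constants $\alpha,T>0$ if
\begin{equation}\label{eq:pe}
\int_t^{t+T}\psi\psi^T\,d\tau\succeq\alpha I\qquad\forall t\ge0 .
\end{equation}
Both $\omega$ and $\delta^*$ are continuous functions of $(x,\theta)$ alone. For each $c>0$ we may thus fix a positive upper bound $M(c)$ for $\norm{\omega\delta^*}$ on the compact set $S_c\times\Theta$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:cont}--\ref{as:rank} and Construction \ref{con:blf} hold, and let the scalar gains be any positive numbers. Every maximal solution of \eqref{eq:plant}, \eqref{eq:control}, \eqref{eq:critic}, \eqref{eq:actor}, \eqref{eq:ident} with admissible initial condition exists for all $t\ge0$ and has $x(t)\in\Int\C$.

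If $\psi$ is PE, then $x$, $\Wat$ and $\Wct$ are UUB. More precisely, given $\alpha,T>0$ and a compact set $K$ of admissible initial conditions, there is a time $t_K$ such that every solution that starts in $K$ and satisfies \eqref{eq:pe} obeys, for $t\ge t_K$,
\begin{equation}\label{eq:uub}
\begin{gathered}
x\in S_{2b},\qquad \norm{\Wat}\le\norm{W}+\overline W_a,\\
\norm{\Wct}\le\frac{2e^{\beta T}}{\alpha\beta}M(2b).
\end{gathered}
\end{equation}
These bounds do not depend on $K$.
\end{thm}

\begin{proof}
Projection gives $\theta\in\Theta$, and with it the bound on $\Wat$. Choose $c\ge b$ such that $B_f(x(0))\le c$ on $K$. By Theorem \ref{thm:safe}, as long as the solution exists we have $x\in S_c$, and $x\in S_{2b}$ once $t\ge t_1\triangleq(\gamma/a)\ln(c/b)$.

Put $P\triangleq\Gamma^{-1}$ and $y\triangleq P\Wct$. From $\dot P=-P\dot\Gamma P$, \eqref{eq:critic} and \eqref{eq:dstar},
\begin{align}
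\dot P&=-\beta P+\eta_c\psi\psi^T,\label{eq:P}\\
\dot y&=-\beta y+\eta_c\frac\omega\rho\big(\omega^T\Wct+\dhjb\big)
=-\beta y+\eta_c\frac{\omega\delta^*}{\rho}.\label{eq:y}
\end{align}
Since $\rho\ge1$ and $(x,\theta)\in S_c\times\Theta$, both filters have bounded inputs. By \eqref{eq:filter}, $P$ is bounded and
\[
\norm{y}\le Y\triangleq\max_K\norm{y(0)}+\eta_cM(c)/\beta .
\]
Also $P(t)\succeq e^{-\beta t}P(0)$ by \eqref{eq:P}, and $\tilde x$ is bounded by Theorem \ref{thm:ident}. On bounded time intervals the solution thus stays in a compact subset of $\mathcal D$, so it exists for all $t\ge0$.

Applying \eqref{eq:filter} to \eqref{eq:y} again, now from time $t_1$, gives
\[
\norm{y(t)}\le e^{-\beta(t-t_1)}Y+\eta_cM(2b)/\beta .
\]
Choose $t_K\ge\max(t_1,T)$ so that the right side is at most $2\eta_cM(2b)/\beta$ for $t\ge t_K$. Integrating \eqref{eq:P} over $[t-T,t]$ and using \eqref{eq:pe}, we get, for $t\ge T$,
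\begin{equation}\label{eq:Plower}
P(t)\succeq e^{-\beta T}\big(P(t-T)+\eta_c\alpha I\big)
\succeq\eta_c\alpha e^{-\beta T}I .
\end{equation}
The last bound in \eqref{eq:uub} now follows from $\Wct=P^{-1}y$.
\end{proof}

\begin{rem}\label{rem:reading}
Theorem \ref{thm:main} contains \cite[Thm.~3]{source}. Three points in the printed text of \cite{source} need comment.
\begin{enumerate}
\item Its assumption of ``full rank'' is used there to conclude that $R_g\succ0$, so it means full row rank. Full column rank is insufficient (Example \ref{ex:rank}).
\item Its critic law is printed with a plus sign, whereas the error dynamics in its proof have the sign of \eqref{eq:critic}. With the plus sign the theorem is false (Example \ref{ex:sign}).
\item Its first gain condition is stated as $c_3<\eta_{a1}k_ak_s$ and used in the opposite direction. We need neither version, nor the second condition $4\eta_{a2}>k_s$.
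\end{enumerate}
The analysis in \cite{source} also measures the Bellman error against the barrier-modified optimal policy at one point. That convention shifts $\dhjb$ and $\delta^*$ by the same continuous function of $x$, which leaves our proof unchanged. The two-sided bounds on $\Gamma$ quoted in \cite{source} follow from \eqref{eq:P} and \eqref{eq:Plower}.
\end{rem}

The next corollary is not needed for Theorem \ref{thm:main}. It shows that the same equations also say how the weight errors depend on the Bellman residual and on the actor gain.

\begin{cor}\label{cor:sharp}
Under the hypotheses of Theorem \ref{thm:main}, including \eqref{eq:pe}, and with all limits taken as $t\to\infty$,
\begin{equation}\label{eq:limc}
\limsup\norm{\Wct}\le\frac{e^{\beta T}-1}{\alpha\beta}
\limsup\frac{\norm{\omega\delta^*}}{\rho}.
\end{equation}
If in addition the actor's projection satisfies $h(W)\le0$, then
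\begin{equation}\label{eq:lima}
\limsup\norm{\Wat}\le\limsup\Big(\norm{\Wct}+\frac{\norm{d}}{\eta_{a2}}\Big).
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:Plower}, the finite number $\ell=\liminf\lambda_{\min}(P)$ satisfies $\ell\ge e^{-\beta T}(\ell+\eta_c\alpha)$, that is, $\ell\ge\eta_c\alpha/(e^{\beta T}-1)$. By \eqref{eq:y} and \eqref{eq:filter}, $\limsup\norm{y}\le(\eta_c/\beta)\limsup\norm{\omega\delta^*/\rho}$. Dividing gives \eqref{eq:limc}.

Wherever $h(\Wa)>0$, convexity gives $\nabla h^T\Wat\le h(W)-h(\Wa)<0$. Hence $\Wat^T\proj[v]\ge\Wat^Tv$ for all $v$, by \eqref{eq:proj}. Since $\Wa-\Wc=\Wct-\Wat$, setting $q=\Wct+d/\eta_{a2}$ we obtain
\[
\tfrac{d}{dt}\norm{\Wat}^2\le2\eta_{a2}\Wat^T(q-\Wat)
\le\eta_{a2}\big(\norm{q}^2-\norm{\Wat}^2\big).
\]
Integration yields \eqref{eq:lima}.
\end{proof}

Since $d$ is continuous in $(x,\theta,\Wc)$, \eqref{eq:uub} bounds $\limsup\norm{d}$ by a constant that, for given $\alpha$ and $T$, does not involve $\eta_{a2}$.

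\section{Analytical Examples}

We test the results on exact solutions. For the first two examples, take $\dot x=x+u$, $r=x^2+u^2$, $\C=[-1,1]$ and $B_f=-\ln(1-x^2)$, for which $\gamma=\frac12$ is valid. With $\phi=x^2$, the value function is exactly $W\phi$, where $W=1+\sqrt2$.

Let $\lambda=3$, $\eta_c=2$ and $\beta=\nu=1$, and use $h(w)=w^2-8$ in every projection. Take $l=1$, $\sigma=\tanh$ and zero initial identifier weights. These weights remain zero, so $\hat f=0$. At
\begin{equation}\label{eq:point}
x=\tfrac12,\qquad\Wa=-3,\qquad\Gamma=4,
\end{equation}
we have $\hat u=\omega=-\frac12$, $\rho=2$, $\dhjb=\frac12(1-\Wc)$ and $\dot x=\dot\Gamma=0$. A solution that stays at \eqref{eq:point} has $\psi^2=\frac18$, so it satisfies \eqref{eq:pe} with $\alpha=T/8$ for every $T>0$.

\begin{examp}[Sharpness]
Let $\eta_{a2}=\frac12$ and $\Wc=1$. Then $\dhjb=0$ and $d=2$, so both weight updates vanish and the solution stays at \eqref{eq:point}. Here $\Wct=\sqrt2$, $\Wat=4+\sqrt2$ and $\omega\delta^*/\rho=\sqrt2/8$. Thus \eqref{eq:lima} is an equality. The right side of \eqref{eq:limc} is $\sqrt2(e^T-1)/T$, which tends to the left side as $T\to0$. In particular, the hypotheses do not force the weights to converge to $W$, even when the basis is exact.
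\end{examp}

\begin{examp}[Sign of the critic law]\label{ex:sign}
Reverse the sign of $\dot{\hat W}_c$ in \eqref{eq:critic}. At \eqref{eq:point} the law becomes $\dot{\hat W}_c=\Wc-1$, which has the solution $\Wc=1-4e^t$. Along it $\Wa-\Wc\ge0$ and $\dhjb>0$, so the argument of the projection in \eqref{eq:actor} is negative and $\Wa$ stays at the endpoint $-3$ of its projection set. Hence \eqref{eq:point} persists and $\psi$ is PE, but $\Wct$ is unbounded. This holds for all $\eta_{a1},\eta_{a2}>0$.
\end{examp}

\begin{examp}[Rank]\label{ex:rank}
The controllable system $\dot x_1=2x_1+x_2$, $\dot x_2=u$ has a control matrix of full column rank. Let $\C=[-1,1]^2$ and $x(0)=(\frac34,0)$. Then $\dot x_1\ge\frac12$ as long as $x\in\C$, so no controller keeps the state safe.
\end{examp}

Assumption \ref{as:rank} forces $m\ge n$. The manipulator simulated in \cite{source} has $n=4$ and $m=2$, so it is covered by neither the original proof nor the present one.

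\section{Conclusions and Future Work}

For a control matrix of full row rank and a PE regressor, ultimate boundedness of the safe ACI controller of \cite{source} follows from projection, one linear inequality for the barrier, and the two filters \eqref{eq:P} and \eqref{eq:y}. No relation among the gains is required. The proof of Theorem \ref{thm:main} never uses the expressions inside the projections, so it also covers any other continuous projected update laws for the actor and identifier weights. It would be useful to find a comparably short analysis for underactuated plants, where a different barrier construction is needed, and for state-dependent multipliers $\lambda$.

\begin{thebibliography}{99}

\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, 1999.

\bibitem{vamvoudakis}
K.~G. Vamvoudakis and F.~L. Lewis, ``Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem,'' \emph{Automatica}, vol.~46, pp.~878--888, 2010.

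\bibitem{bhasin}
S.~Bhasin, R.~Kamalapurkar, M.~Johnson, K.~G. Vamvoudakis, F.~L. Lewis, and W.~E. Dixon, ``A novel actor-critic-identifier architecture for approximate optimal control of uncertain nonlinear systems,'' \emph{Automatica}, vol.~49, no.~1, 2013.

\bibitem{tee}
K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, 2009.

\bibitem{mahmud}
S.~M.~N. Mahmud, S.~A. Nivison, Z.~I. Bell, and R.~Kamalapurkar, ``Safe model-based reinforcement learning for systems with parametric uncertainties,'' \emph{Front. Robot. AI}, vol.~8, art.~733104, 2021.

\bibitem{satharasi}
T.~Satharasi, T.~E. Ogri, M.~Qureshi, K.~Volle, and R.~Kamalapurkar, ``Safe adaptive feedback control via barrier states,'' arXiv:2601.00476, 2026.

\bibitem{cohen}
M.~H. Cohen and C.~Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol.~147, art.~110684, 2023; arXiv:2104.08171.

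\bibitem{source}
S.~Bandyopadhyay and S.~Bhasin, ``Safe reinforcement learning control for continuous-time nonlinear systems without a backup controller,'' arXiv:2209.08922, 2022.

\bibitem{sequel}
S.~Bandyopadhyay and S.~Bhasin, ``Lagrangian-based online safe reinforcement learning for state-constrained systems,'' arXiv:2305.12967, 2023.

\bibitem{kamalapurkar}
R.~Kamalapurkar, P.~Walters, and W.~E. Dixon, ``Concurrent learning-based approximate optimal regulation,'' arXiv:1304.3477, 2013.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.

\bibitem{ortega}
R.~Ortega, J.~G. Romero, and S.~Aranovskiy, ``A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor,'' arXiv:2205.00099, 2022.

\bibitem{johnstone}
R.~M. Johnstone, C.~R. Johnson, R.~R. Bitmead, and B.~D.~O. Anderson, ``Exponential convergence of recursive least squares with exponential forgetting factor,'' \emph{Syst. Control Lett.}, vol.~2, no.~2, pp.~77--82, 1982.

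\bibitem{lavretsky}
E.~Lavretsky, T.~E. Gibson, and A.~M. Annaswamy, ``Projection operator in adaptive systems,'' arXiv:1112.4232, 2011.

\end{thebibliography}

\end{document}
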